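# Exact minimax risk across the phase transition in nonparametric regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a univariate regression function and its first $s$ derivatives are bounded by a common constant. Zhu (2021) gave the order of the minimax mean integrated squared error (MISE) uniformly in $s$, with unspecified constants and a change of rate at $n=s^{2s+1}$. We prove the following. (i) As $n$ and $s$ tend to infinity at any relative speed, the minimax MISE over the standard Hölder and Sobolev classes is $(1+o(1))\sigma^2D(n,s)/n$, with $D$ explicit. (ii) Up to factors $e^{o(s)}$, the transition occurs at $n=(2s/e)^{2s+1}$ for the Hölder class and at $n=(4s/e)^{2s+1}$ for the Sobolev class. (iii) Kernel ridge regression tuned by hold-out validation attains the exact constant without knowing $s$. (iv) For every sequence of derivative bounds, every dimension and every sample size, one formula gives the minimax MISE up to explicit factors that do not depend on $n$ or on the smoothness.

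The main tool is a space of rational functions that serves for both the upper and the lower bound near the transition. Its poles follow the solution of an obstacle problem, which we find in closed form.

## 1 Introduction

Consider the nonparametric regression model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
For a fixed degree of smoothness $s$, the minimax MISE has order $n^{-2s/(2s+1)}$ (Stone, 1982). Zhu (2021), who writes $\gamma+1$ for $s$, asked for bounds whose constants are also free of $s$. The main theorem there gives the order $\log n/(n\log\log n)$ when $n\le s^{2s+1}$, and the classical order otherwise.

These two orders are comparable whenever $n^{1/(2s+1)}\asymp s$. Bounds up to constants therefore cannot locate the transition, or even show that it has a definite location. For that one needs the risk itself.

Let $\ell$ be half the length of the covariate interval, and set
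$$L_n=\frac{\log n}{2\log\log n},\qquad \tau_{n,s}=\frac{e\ell}{2s}\,n^{1/(2s+1)},\qquad\tau_{n,\infty}=0.$$
Define $\Psi(\tau)$ for $\tau>1$ through a parameter $\lambda\in(0,\infty)$:
$$\Psi=\sum_{j\ge0}\operatorname{sech}^2(j\lambda),\qquad \log\tau=\sum_{j\ge1}\Big[\lambda\operatorname{sech}^2(j\lambda)+\frac{1-\tanh (j\lambda)}{j}\Big].\tag{1}$$
We show that, as $\min(n,s)\to\infty$, the minimax MISE is asymptotic to $\sigma^2D(n,s)/n$, where
$$D(n,s)=\begin{cases}L_n,&\tau_{n,s}\le1,\\ s\,\Psi(\tau_{n,s}),&\tau_{n,s}>1.\end{cases}$$
This expression depends on neither the radius of the class nor the design density.

We also treat functions of $d$ variables whose $k$th derivatives are bounded by arbitrary numbers $R_k$. For these classes the minimax rate is
$$\rho^*=\min_{k\ge0}\ \max\left\{\frac{\sigma^2}{n}\binom{k+d-1}{d},\ \ R_k^{\frac{2d}{2k+d}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{2k}{2k+d}}\right\}.\tag{2}$$
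Zhu's rate for the standard Hölder class is the case where $d=1$ and $R_k$ is constant for $k\le s$.

## 2 Overview of our results

### 2.1 Preliminaries

**Notation.** For a function $f$, $|f|_\infty$ is the supremum norm and $|f|_2^2$ is the *average* of $f^2$ over its domain. We write $|f|_{2,\mathbb P}$ for the $L^2$ norm under the design distribution $\mathbb P$. For vectors, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual norms. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. The minimax MISE is
$$\mathcal R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E|\tilde f-f|_{2,\mathbb P}^2.$$

**Definition 1 (classes of smooth functions).** Let $R=(R_k)_{k\ge0}$ have entries in $(0,\infty]$, with $R_0<\infty$. The generalized Hölder class $\mathcal U^d(R)$ consists of the continuous functions on $[-1,1]^d$ whose weak derivatives satisfy $|\partial^\beta f|\le R_{|\beta|}$ a.e. whenever $R_{|\beta|}<\infty$.

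Fix $\overline C>0$ and $s\in\{1,2,\dots,\infty\}$. The standard Hölder class $\mathcal U_s$ is the case $d=1$ with $R_k=\overline C$ for $k\le s$ and $R_k=\infty$ for $k>s$. The standard Sobolev class is
$$\mathcal S_s=\Big\{f\in W_2^s[0,1]:\ \sum_{k<s}f^{(k)}(0)^2+|f^{(s)}|_2^2\le\overline C^2\Big\},$$
and $\mathcal S_\infty=\{\sum_k a_kx^k/k!:\sum_k a_k^2\le\overline C^2\}$.

We write $\mathcal F_s$ for either standard class and $I$ for its interval. Thus $\ell=1$ for $\mathcal U_s$ and $\ell=1/2$ for $\mathcal S_s$.

**Definition 2 (Gelfand widths).** The width $w_N(k)$ is the infimum of all $w$ such that $|f|_\infty\le w|f^{(k)}|_2$ on some closed subspace of $W_2^k[-1,1]$ of codimension at most $N$. On $I$ the corresponding quantity is $\ell^kw_N(k)$.

### 2.2 Our contributions

Theorems 1 and 2 replace the unspecified constants in Zhu's main theorem by $1+o(1)$, under the same assumptions, provided $s\to\infty$. Theorem 2 also answers Zhu's question whether a practical estimator can adapt to the transition.

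Theorem 3 is nonasymptotic and includes bounded $s$. It supplies the matching multivariate bounds left open in Zhu's Appendix B. It also corrects the rates stated in Zhu's Appendix A for factorially growing $R_k$.

### 2.3 Related literature and the novelty of our results

Exact constants for a fixed ellipsoid go back to Pinsker (1980). Nussbaum (1985) and Efromovich (1996) treat regression, and Allard (2025) gives refinements and general domains. The Sobolev order is fixed in these works. For infinitely smooth functions, the rate $\log n/(n\log\log n)$ appears in Ibragimov (2001).

Our constants far below and far above the transition are those suggested, respectively, by the entropy of entire functions (Kolmogorov and Tikhomirov, 1959) and by Pinsker's constant as $s\to\infty$. The factor $(4s/e)^{2s}$ occurs in the best Wirtinger–Sobolev constant found by Böttcher and Widom (2006), which concerns codimension $s$ only. See also Katzav and Adda-Bedia (2008). To our knowledge, the minimax risk through the transition and formula (2) are new.

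Several of our tools are borrowed:

- Blaschke products were used for widths of analytic classes by Fisher and Micchelli (1980).
- Writing a finitely smooth function as a Cauchy integral is the idea of pseudoanalytic extension (Dyn'kin, 1993).
- Placing poles according to a weighted Green potential is standard in rational approximation (Saff and Totik, 1997).
- The statistical lemmas in Appendix C are known, and each is attributed there.

### 2.4 Organization

Section 3 treats the standard classes and Section 4 the general ones. Section 5 states the approximation results, and Section 6 concludes. Appendices A and B contain the proofs, and Appendix C the supporting lemmas.

## 3 Exact minimax risk in commonly seen cases

**Assumption 1.** The $X_i$ are i.i.d. with law $\mathbb P$ on the domain of the class. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the $X_i$.

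**Assumption 2 (for lower bounds only).** $\mathbb P$ is at least $c$ times the uniform distribution, for some $c\in(0,1]$.

In this section $\sigma$, $\overline C$ and $c$ are fixed. Limits are taken as $\min(n,s)\to\infty$, and $s=\infty$ is allowed.

### 3.1 Mean integrated squared error

**Theorem 1 (lower bounds).** *Under Assumptions 1 and 2,*
$$\mathcal R_n(\mathcal F_s)\ge(1-o(1))\,\frac{\sigma^2D(n,s)}n.$$

**The intuition.** When $s$ is large, the widths of the class pass very quickly from far above the noise level to far below it. Each direction above that level costs $\sigma^2/n$, and the others cost almost nothing. For $\tau_{n,s}\le1$, polynomials supply essentially all the costly directions. For $\tau_{n,s}>1$, about $s(\Psi-1)$ further directions appear, and they can be taken to be functions $1/(x-\zeta)$ with complex poles $\zeta$.

**Kernel ridge regression.** Equip $W_2^k(I)$ with the Hilbert norm
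$$\|g\|_k^2=\sum_{j<k}\frac{g^{(j)}(0)^2}{(j+1)^2}+|g^{(k)}|_2^2.$$
Let $h=\log\log n$ and set aside $\lceil n/h\rceil$ observations. For each integer $1\le k\le\log n$ and each power of two $\alpha\in[1,n]$, minimize
$$\sum_i(Y_i-g(X_i))^2+\alpha\|g\|_k^2$$
over $g$, using the remaining observations. Clip each fit to $[-h,h]$. Let $\hat f$ be the clipped fit with the smallest squared error on the observations set aside. This estimator uses none of $s$, $\overline C$, $\sigma$ or $\mathbb P$.

**Theorem 2 (upper bounds).** *Under Assumption 1, uniformly over all design distributions,*
$$\sup_{f\in\mathcal F_s}\mathbb E|\hat f-f|_{2,\mathbb P}^2\le(1+o(1))\,\frac{\sigma^2D(n,s)}n.$$

Theorems 1 and 2 are proved in Appendices B.1 and B.2.

### 3.2 The transition and infinitely smooth functions

**Lemma 1 (the profile).** *The function $\Psi$ is a continuous increasing bijection of $(1,\infty)$. Moreover,*
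$$\Psi(e^\delta)-1\sim\frac{2\delta}{\log(1/\delta)}\quad(\delta\downarrow0),\qquad \Psi(\tau)\sim\frac{4\tau}{e\pi}\quad(\tau\to\infty).$$

The proof is in Appendix A.1. If $\tau_{n,s}\asymp1$, then $\log n\sim2s\log s$, and hence $s\sim L_n$. Together with Lemma 1, this gives Table 1.

*Table 1. The behaviour of $D(n,s)$ when $\tau_{n,s}\to\tau_0$.*

| $\tau_0\le1$ | $1<\tau_0<\infty$ | $\tau_0=\infty$ |
|---|---|---|
| $D\sim L_n$ | $D\sim\Psi(\tau_0)\,s\sim\Psi(\tau_0)L_n$ | $D\sim\frac{2\ell}{\pi}\,n^{1/(2s+1)}$ |

Since $D(n,\infty)=L_n$, the two theorems yield the following.

**Corollary 1 (location of the transition).** *Under Assumptions 1 and 2, $\mathcal R_n(\mathcal F_\infty)\sim\sigma^2L_n/n$. If $\tau_{n,s}\to\tau_0<\infty$, then*
$$\frac{\mathcal R_n(\mathcal F_s)}{\mathcal R_n(\mathcal F_\infty)}\to\begin{cases}1,&\tau_0\le1,\\ \Psi(\tau_0)>1,&\tau_0>1.\end{cases}$$

So $s$ derivatives are asymptotically as good as infinitely many until $n$ reaches $(2s/(e\ell))^{2s+1}$. The sample size $s^{2s+1}$ corresponds to $\tau_{n,s}=e\ell/2$. It lies beyond the transition for $\mathcal U_s$ and before it for $\mathcal S_s$.

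## 4 Minimax optimal rates in non-standard and multivariate cases

For integers $k,J\ge1$, cut $[-1,1]^d$ into $J^d$ equal cubes. Let $V_{k,J}$ be the space of functions that are polynomials of total degree less than $k$ on each cube.

Fit each $V_{k,J}$ by minimum-norm least squares on the first $\lfloor n/2\rfloor$ observations, and clip the fit to $[-R_0,R_0]$. Let $\check f$ be the fit that minimizes the sum of squared errors on the other observations plus $4(R_0^2+\sigma^2)(k+J)$. This estimator does not use $R_1,R_2,\dots$.

**Theorem 3.** *Let $d\ge1$, $n\ge2$ and $\sigma>0$. Let $R$ be any sequence as in Definition 1, and let $\rho^*$ be given by (2). Under Assumptions 1 and 2,*
$$\frac{c}{11\cdot80^d}\,\rho^*\le\mathcal R_n(\mathcal U^d(R))\le\sup_{f\in\mathcal U^d(R)}\mathbb E|\check f-f|^2_{2,\mathbb P}\le65\cdot15^d\Big(1+\frac{R_0^2}{\sigma^2}\Big)\rho^*.$$
*The upper bound does not need Assumption 2.*

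The proof is in Appendix B.3. No monotonicity or log-convexity of $R$ is required.

Here are two examples, with $\sigma$, $\overline C$ and $d$ fixed, $n$ large, and $R_k=\infty$ for $k>s$. Both are uniform in $s$.

- If $R_k=\overline C$ for $k\le s$, then $\rho^*\asymp\max\{L_n^d/n,\ n^{-2s/(2s+d)}\}$.
- If $d=1$ and $R_k$ equals $\overline Ck!$ or $\overline C(k-1)!$ for $1\le k\le s$, with $R_0=\overline C$, then
$$\rho^*\asymp\min_{1\le k\le s}k\,n^{-2k/(2k+1)}\asymp\min(s,\log n)\,n^{-2s/(2s+1)}.$$

For the classes in the second example, Appendix A of Zhu (2021) states the large-sample rate $n^{-2s/(2s+1)}$ with constants free of $s$. Theorem 3 shows that a factor of order $s$ is needed.

## 5 Widths and extremal subspaces

All functions in this section are defined on $[-1,1]$. The proofs are in Appendix A.

### 5.1 The polynomial subspace

**Lemma 2.** *(i) $w_k(k)\le\sqrt2/(k-1)!$.*

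*(ii) If $f\in C^s$ and $k\le s$, then $|f^{(k)}|_\infty\le2|f^{(s)}|_\infty+2^ss!\,|f|_\infty$.*

*(iii) If $f$ is a polynomial of degree less than $N$, then $|f^{(k)}|_\infty\le N2^NN!\,|f|_2$ for all $k$.*

### 5.2 The trigonometric subspace

**Lemma 3.** *(i) For $m\ge1$, $w_{s+2m+1}(s)^2\le(\pi m)^{1-2s}$.*

*(ii) Let $1\le m'\le m$ be integers of equal parity. There are trigonometric polynomials $f_\theta$, linear in $\theta\in\mathbb R^m$, such that for all $k\ge0$,*
$$|f_\theta|_2^2\ge\frac{|\theta|_2^2}{2m},\qquad|f_\theta^{(k)}|_\infty\le\sqrt{\frac m{m'}}\Big(\frac{\pi(m+m')}2\Big)^k|\theta|_\infty.$$

*(iii) There are algebraic polynomials $p_\theta$ of degree less than $12m$, linear in $\theta\in\mathbb R^m$, such that for all $k\ge0$,*
$$|p_\theta|_2^2\ge\frac{|\theta|_2^2}{4m},\qquad|p_\theta^{(k)}|_\infty\le2(12m)^k|\theta|_\infty.$$

Part (iii) is what allows an arbitrary sequence $R$. The low-order derivatives of $p_\theta$ grow like those of a sine wave, and the high-order ones vanish.

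### 5.3 The rational subspace

**Lemma 4.** *Fix $\tau>1$. There are spaces $V_s$ of real rational functions without poles in $[-1,1]$, of dimension $N_s\sim s\Psi(\tau)$, such that as $s\to\infty$:*

*(i) $w_{N_s}(s)\le e^{o(s)}\big/\big((2\tau)^ss!\big)$;*

*(ii) $\max_{k\le s}|f^{(k)}|_\infty\le e^{o(s)}(2\tau)^ss!\,|f|_2$, uniformly over $f\in V_s$.*

## 6 Discussions

The sample size at which finite smoothness starts to matter depends exponentially on the length of the covariate interval. A user need not know this sample size, because validating the order together with the penalty loses nothing to first order.

Some questions are not settled here. Theorems 1 and 2 give no rate for the $o(1)$ terms and no exact constant for bounded $s$. We do not know the analogue of $\Psi$ for $d\ge2$ or for $R_k=k!$. The two bounds in Theorem 3 differ by a factor exponential in $d$.

## Appendix A. Proofs for Lemma 1 and Section 5

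### A.1 Proof for Lemma 1

As a function of $\lambda$, $\Psi$ decreases strictly from $\infty$ to $1$. Termwise differentiation of (1) gives $d\log\tau/d\lambda=\lambda\,d\Psi/d\lambda<0$.

As $\lambda\to\infty$, we have $\Psi-1\sim4e^{-2\lambda}$ and $\log\tau\sim4\lambda e^{-2\lambda}$. This gives the first asymptotic formula.

With $q=e^{-2\lambda}$, Gauss's identity gives
$$\sum_{j\ge1}\frac{1-\tanh (j\lambda)}j=2\sum_{j\ge1}\frac{q^j}{j(1+q^j)}=2\log\prod_{j\ge1}\frac{1-q^{2j}}{1-q^{2j-1}}=2\log\sum_{j\ge0}e^{-j(j+1)\lambda}.$$
As $\lambda\to0$, comparison with integrals shows that $\lambda\Psi\to1$ and that the last sum is asymptotic to $\frac12\sqrt{\pi/\lambda}$. Hence $\tau\sim e\pi/(4\lambda)\sim e\pi\Psi/4$. ∎

### A.2 Proof for Lemma 2

(i) Impose $f^{(j)}(0)=0$ for $j<k$, and use Taylor's formula with integral remainder.

(ii) Suppose $g$ has $j$ distinct zeros in $[-1,1]$ and $k\le j$. By Rolle's theorem, $g^{(k)}$ has $j-k$ distinct zeros. The interpolation remainder formula then gives
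$$|g^{(k)}|_\infty\le\frac{2^{j-k}}{(j-k)!}|g^{(j)}|_\infty\le2|g^{(j)}|_\infty.$$
In particular, the Chebyshev polynomials satisfy $|T_j^{(k)}|_\infty\le2^jj!$ for all $k$.

Let $p=\sum_{j<s}a_jT_j$ interpolate $f$ at the zeros of $T_s$. Discrete orthogonality gives $|a_j|\le2|f|_\infty$, so $|p^{(k)}|_\infty\le2^ss!|f|_\infty$. Now apply the displayed inequality to $g=f-p$ with $j=s$.

(iii) The Legendre expansion gives $|f|_\infty^2\le\sum_{j<N}(2j+1)|f|_2^2=N^2|f|_2^2$. Apply (ii) with $s=N$. ∎

### A.3 Proof for Lemma 3

(i) Require that $f^{(j)}(1)=f^{(j)}(-1)$ for $j<s$, and that the Fourier coefficients $a_l$ vanish for $|l|\le m$. Then $|f^{(s)}|_2^2=\sum_l(\pi l)^{2s}|a_l|^2$. By Cauchy–Schwarz,
$$|f|_\infty^2\le2\sum_{l>m}(\pi l)^{-2s}\,|f^{(s)}|_2^2\le(\pi m)^{1-2s}|f^{(s)}|_2^2.$$

(ii) We use a de la Vallée Poussin kernel. Put
$$E_m(x)=\frac{\sin(\pi mx/2)}{\sin(\pi x/2)},\qquad\psi=\frac{E_mE_{m'}}{mm'},\qquad f_\theta(x)=\sum_{j=1}^m\theta_j\,\psi(x-2j/m).$$
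Then $f_\theta$ has period 2 and degree less than $(m+m')/2$, and $f_\theta(2j/m)=\theta_j$. Each residue class modulo $m$ contains at most two of its frequencies. The discrete Parseval identity therefore gives $|\theta|_2^2/m\le2|f_\theta|_2^2$.

The function $E_{m'}^2$ has mean $m'$ and degree less than $m$, so $\sum_jE_{m'}(x-2j/m)^2=mm'$. The same holds with $m'$ replaced by $m$. Cauchy–Schwarz gives $\sum_j|\psi(x-2j/m)|\le\sqrt{m/m'}$, which is the case $k=0$. Bernstein's inequality gives the other cases.

(iii) Take $m'=m$ and $M=12m$. Let $p_\theta$ be the Taylor polynomial of $f_\theta$ at $0$ of degree $M-1$. For $k<M$,
$$|f_\theta^{(k)}-p_\theta^{(k)}|_\infty\le\frac{(\pi m)^M}{(M-k)!}|\theta|_\infty\le M^k\Big(\frac{e\pi}{12}\Big)^M|\theta|_\infty\le32^{-m}M^k|\theta|_\infty.$$
Both claims now follow from (ii), because $(2m)^{-1/2}-32^{-m}\ge(4m)^{-1/2}$. ∎

### A.4 Lemma A.1 and its proof

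Write $z=x+iy$. For $z\notin[-1,1]$ on the Riemann sphere, let $\xi(z)$ be the solution of $z=(\xi+1/\xi)/2$ in the unit disc. The Green function of the complement of $[-1,1]$ is
$$g(z,\zeta)=\log\left|\frac{1-\overline{\xi(\zeta)}\,\xi(z)}{\xi(z)-\xi(\zeta)}\right|\ge0,$$
extended by zero to $z\in[-1,1]$. Since $1/|\xi(z)|\le1+2|z|$, we have
$$|z-\zeta|\le|\xi(z)-\xi(\zeta)|(1+2|z|)(1+2|\zeta|).$$
It follows that, for an absolute constant $C$,
$$g(z,\zeta)\le C+2\log(1+|\zeta|)+\log^+\frac1{|z-\zeta|}.\tag{3}$$

**Lemma A.1.** *Let $\tau>1$ and $r=1/(2\tau)$. There are $y_0>0$ and a closed set $\Lambda\subset\{|x|\le1,\ |y|\ge y_0\}$, symmetric under conjugation, with the following properties. The measure $d\nu=(2\pi y^2)^{-1}1_\Lambda\,dx\,dy$ has mass $\Psi(\tau)-1$. Its potential $U(z)=\int g(z,\zeta)\,d\nu(\zeta)$ satisfies*
$$g(z,\infty)+U(z)\ge\log(|y|/r),\qquad\text{with equality on }\Lambda.\tag{4}$$

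For any measure of this form, (3) gives
$$\sup_z\int g(z,\zeta)^2\,d\nu(\zeta)<\infty.\tag{5}$$
By uniform integrability, $U$ is then continuous on the sphere and zero on $[-1,1]$.

**Proof. Step 1: a conformal map.** Let $\lambda$ correspond to $\tau$ in (1), and let $q=e^{-2\lambda}$. Let sn be the Jacobi function with nome $q$ and real quarter period $K$. Define
$$t(\theta)=\frac{2K/\pi}{\operatorname{sn}(2K\theta/\pi)},\qquad\chi(\theta)=\lim_{M\to\infty}\sum_{|j|\le M}\cot(\theta+2ij\lambda),\qquad Z=\frac\chi t.$$
Let $\Pi=\{0<\operatorname{Re}\theta<\pi,\ -\lambda<\operatorname{Im}\theta<0\}$. We use the following classical facts (DLMF, Chapters 20 and 22).

- $t(\theta)=\sum_{j\in\mathbb Z}\csc(\theta+2ij\lambda)$.
- In $\overline\Pi$, the function $t$ has simple poles at the upper corners, simple zeros at the lower corners, and no other zeros or poles.
- $\operatorname{Im}t>0$ in the left half of $\Pi$, and $t(\phi-i\lambda)$ is real and strictly increasing for $0\le\phi\le\pi/2$.
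- For $|\operatorname{Im}\theta|<\lambda$,
$$\chi=\cot\theta+4\sum_{j\ge1}\frac{q^{2j}\sin2j\theta}{1-q^{2j}},\qquad\log(t\sin\theta)=2\sum_{j\ge1}\frac{q^j(1-\cos2j\theta)}{j(1+q^j)}.\tag{6}$$

The first series in (6) is the expansion of $\vartheta_1'/\vartheta_1$. The second is the logarithm of the product formula for sn.

On the bottom side $\theta=\phi-i\lambda$, pair the conjugate terms in the sums for $t$ and $\chi$. With $\lambda_j=(2j-1)\lambda$ and $\beta_j=2\sin\phi/(\sin^2\phi+\sinh^2\lambda_j)$, this gives
$$t=\sum_{j\ge1}\beta_j\cosh\lambda_j,\qquad\chi=i+\cos\phi\sum_{j\ge1}\beta_j.\tag{7}$$
On this side, therefore, $Z=x+iy$ has $y=1/t$ and $|x|<1$, and $x$ has the sign of $\cos\phi$. Also $Z(\pi-\bar\theta)=-\overline{Z(\theta)}$.

The bottom side is thus mapped onto a simple smooth curve $\mathcal C$ in the strip $|x|<1$. The curve is symmetric about the imaginary axis, has a lowest point $iy_0$ with $y_0>0$, and has both ends at infinity. Let $\Lambda^+$ be the union of the horizontal segments joining symmetric points of $\mathcal C$. Let $\Lambda$ be $\Lambda^+$ together with its conjugate, and put $\Omega=\{y>0\}\setminus\Lambda^+$.

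The function $Z$ is real on the other three sides, with $Z(0)=1$ and $Z(\pi)=-1$. It is holomorphic on $\overline\Pi$ except for simple poles at the lower corners. Near $-i\lambda$ it is asymptotic to a positive multiple of $i/(\theta+i\lambda)$.

Remove small quarter discs at the lower corners. The image of the resulting boundary consists of an arc of $\mathcal C$, a real path, and two large arcs close to quarter circles in the upper half-plane. As the discs shrink, its winding number becomes $1$ about each point of $\Omega$ and $0$ about every other point off $\mathbb R\cup\mathcal C$.

By the argument principle and the open mapping theorem, $Z$ maps $\Pi$ conformally onto $\Omega$. The top side goes to $[-1,1]$, and the vertical sides go to the rest of $\mathbb R$. The left half of $\Pi$ goes to $\Omega\cap\{x>0\}$.

**Step 2: the potential.** The function $Z$ is even about $0$ and about $\pi$. Hence $tZ'$ is holomorphic in $|\operatorname{Im}\theta|<\lambda$, and it is real on $\mathbb R$. Define a harmonic function $u$ on $\Omega$ by
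$$u(Z(\theta))=\operatorname{Im}\int_0^\theta tZ',\qquad\text{so that}\qquad u_y+iu_x=t.$$
Then $u=0$ on $[-1,1]$. On the rest of $\mathbb R$ we have $u_y=0$, because $t$ is imaginary on the vertical sides.

On $\mathcal C$ we have $\nabla u=(0,1/y)$, so $u=\log(y/r_1)$ there for some constant $r_1>0$. Extend $u$ to $\Lambda^+$ by this formula, and then evenly in $y$. Off $[-1,1]$, the extension is $C^1$ and satisfies $-\Delta u=2\pi\nu$.

By (7), $tZ'=\chi Z'/Z$ has residue $-i$ at both lower corners. Hence $u-\log|z|$ is bounded near infinity. The function $u-g(\cdot,\infty)-U$ is therefore bounded, harmonic off $[-1,1]$, and zero on $[-1,1]$. We conclude that $u=g(\cdot,\infty)+U$.

The midline $\theta=\pi/2-i\eta$ is mapped to the segment from $0$ to $iy_0$. Along it,
$$yu_y=\operatorname{Im}\chi=\lim_{M\to\infty}\sum_{|j|\le M}\tanh(\eta-2j\lambda).$$
This increases in $\eta$ and equals $1$ at $\eta=\lambda$. So $u(iy)-\log(y/r_1)$ is nonincreasing on $(0,y_0]$, and it vanishes for $y\ge y_0$.

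Moreover $u_x\ge0$ for $x>0$, since $\operatorname{Im}t>0$ in the left half of $\Pi$. By symmetry, $u_x\le0$ for $x<0$. This proves (4) with $r_1$ in place of $r$.

**Step 3: the constants.** For $0<\eta<\lambda$, let $\langle\cdot\rangle$ denote the average over $\theta=\phi-i\eta$, $0<\phi<\pi$. With $v=e^{-2i\theta}$, (6) gives
$$\chi=i\Big(1+2\sum_{j\ne0}\frac{v^j}{1-q^{2j}}\Big),\qquad\frac{t'}t=-i\Big(1+2\sum_{j\ne0}\frac{v^j}{1+q^j}\Big).$$
Since $tZ'=\chi'-\chi t'/t$ and $\langle\chi'\rangle=0$,
$$\langle\partial_\eta(u\circ Z)\rangle=-\operatorname{Re}\langle tZ'\rangle=1+4\sum_{j\ne0}\frac1{(1-q^{2j})(1+q^{-j})}=1+\sum_{j\ge1}\frac{4q^j}{(1+q^j)^2}=\Psi.$$

The image of this segment and its conjugate form a closed curve that separates $[-1,1]$ from $\Lambda\cup\{\infty\}$. The flux of $u$ through this curve is $2\pi\Psi$. Each $g(\cdot,\zeta)$ with $\zeta\in\Lambda\cup\{\infty\}$ has flux $2\pi$. Hence $\nu$ has mass $\Psi-1$.

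We also obtain $\langle u\circ Z\rangle=\Psi\eta$. Using (6) and $\langle\log|\sin\theta|\rangle=\eta-\log2$, we find
$$\langle u\circ Z+\log|t|\rangle=(\Psi-1)\eta+\log2+2\sum_{j\ge1}\frac{q^j}{j(1+q^j)}.$$
The function being averaged is bounded near the bottom side and equals $\log(1/r_1)$ on it. Letting $\eta\uparrow\lambda$ and comparing with (1) gives $1/r_1=2\tau$. ∎

### A.5 Proof for Lemma 4

Take $r$, $\Lambda$, $\nu$ and $U$ from Lemma A.1. Constants below may depend on $\tau$. Let $\mathcal K=\{|x|\le1,\ |y|\ge r\}\cup\{\infty\}$, which is compact in the sphere.

**Step 1: the poles.** We construct finite sets $P_s\subset\Lambda\cap\{|\zeta|\le s\}$, closed under conjugation, with $|P_s|\sim s(\Psi-1)$. They will satisfy, with uniform error terms,
$$\sum_{\zeta'\in P_s\setminus\{\zeta\}}g(\zeta,\zeta')\le sU(\zeta)+o(s)\qquad(\zeta\in P_s),\tag{8}$$
$$\sum_{\zeta\in P_s}g(z,\zeta)\ge sU(z)-o(s)\qquad(z\in\mathcal K).\tag{9}$$

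Draw $\lfloor s\nu(\Lambda^+)\rfloor$ independent points $\zeta_j$ from the normalized restriction of $\nu$ to $\Lambda^+$. Discard $\zeta_j$ if $|\zeta_j|>s$ or if
$$\sum_{l\ne j}\big[g(\zeta_j,\zeta_l)+g(\zeta_j,\bar\zeta_l)\big]>sU(\zeta_j)+s^{2/3}.$$
Given $\zeta_j$, this sum has mean at most $sU(\zeta_j)$, and its variance is $O(s)$ by (5). By Chebyshev's inequality, the expected number of discarded points is $o(s)$.

Let $P_s$ consist of the retained points and their conjugates. By the law of large numbers, we can choose realizations for which $s^{-1}\sum_{\zeta\in P_s}\delta_\zeta\to\nu$ weakly.

Inequality (8) holds because $g\ge0$ and because $g(\zeta,\bar\zeta)=O(\log s)$ on $P_s$, by (3).

For (9), let $z_s\to z$ in $\mathcal K$, possibly along a subsequence. For each $M$, the kernel $\min(g,M)$ is jointly continuous on $\mathcal K\times(\Lambda\cup\{\infty\})$. Weak convergence, followed by $M\to\infty$, gives
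$$\liminf s^{-1}\sum_{\zeta\in P_s}g(z_s,\zeta)\ge U(z).$$
Since $U$ is continuous and $\mathcal K$ is compact, (9) follows.

**Step 2: the space.** Put $N_s=s+|P_s|$ and $Q(z)=\prod_{\zeta\in P_s}(z-\zeta)$. Define
$$V_s=\{p/Q:\ p\text{ a real polynomial},\ \deg p<N_s\},\qquad B(z)=\xi(z)^s\prod_{\zeta\in P_s}\frac{\xi(z)-\xi(\zeta)}{1-\overline{\xi(\zeta)}\,\xi(z)}.$$
The space $V_s$ contains all polynomials of degree less than $s$.

The substitution $\xi\mapsto1/\xi$ turns $B$ into $1/B$. Hence $W=(B+1/B)/2$ is a rational function of $z$, and it equals a polynomial of degree $N_s$ divided by $Q$.

On $[-1,1]$ we have $W=\cos(\arg B)$, and $\arg B$ runs from $0$ to $N_s\pi$ along the upper unit semicircle. So $|W|\le1$ on $[-1,1]$, and $W$ has $N_s$ distinct zeros there.

Let $\mathcal I$ be interpolation from $V_s$ at these zeros, extended linearly to complex functions. For $z\notin[-1,1]\cup P_s$, the function $x\mapsto(1-W(x)/W(z))/(x-z)$ lies in the complex span of $V_s$. Therefore
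$$(\mathrm{Id}-\mathcal I)\frac1{x-z}=\frac{W(x)}{W(z)(x-z)}.\tag{10}$$
For large $s$ we have $|B|\le1/2$ on $\mathcal K$. By (4) and (9),
$$1/|W(z)|\le3|B(z)|\le e^{o(s)}(r/|y|)^s\qquad(z\in\mathcal K).\tag{11}$$

**Step 3: proof of (i).** Let $s\ge2$. Up to a polynomial of degree less than $s$, any $f\in W_2^s$ equals
$$\frac1{2(s-1)!}\int_{-1}^1f^{(s)}(v)(x-v)^{s-1}\operatorname{sgn}(x-v)\,dv.$$
Uniformly for $0<|a|\le2$, we have
$$\operatorname{sgn}a=\lim_{Y\to\infty}\frac1\pi\int_{-Y}^Y\frac{dy}{a-iy}.$$
Also, $(a^{s-1}-(iy)^{s-1})/(a-iy)$ is a polynomial in $a$ of degree $s-2$. Define the real function
$$G_Yf(x)=\frac1{2\pi(s-1)!}\int_{-1}^1\int_{-Y}^Y\frac{f^{(s)}(v)(iy)^{s-1}}{x-v-iy}\,dy\,dv.$$
Then $f$ is the uniform limit of $p_Y+G_Yf$ as $Y\to\infty$, for some polynomials $p_Y$ of degree less than $s$.

The condition $\mathcal I(f-G_rf)=0$ defines a closed subspace of codimension at most $N_s$. On this subspace,
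$$f=G_rf+\lim_{Y\to\infty}(\mathrm{Id}-\mathcal I)(G_Yf-G_rf).$$
Using (10), (11) and $|x-v-iy|\ge|y|$, we obtain
$$|f|_\infty\le\frac{2|f^{(s)}|_2}{\pi(s-1)!}\Big(\int_0^ry^{s-2}dy+e^{o(s)}r^s\int_r^\infty y^{-2}dy\Big)\le e^{o(s)}\frac{r^s}{s!}|f^{(s)}|_2.$$

**Step 4: proof of (ii).** Write $f\in V_s$ as $p+\sum_{\zeta\in P_s}a_\zeta/(x-\zeta)$ with $\deg p<s$. The product $fB$ is holomorphic off $[-1,1]$, including at infinity. The maximum principle gives
$$|f(z)B(z)|\le|f|_\infty.\tag{12}$$
In particular, $|a_\zeta|\le|f|_\infty/|B'(\zeta)|$.

We have $|\xi'(\zeta)|\ge|\xi(\zeta)|^2\ge(1+2s)^{-2}$. By (8) and the equality in (4),
$$|B'(\zeta)|\ge|\xi'(\zeta)|\exp\Big(-sg(\zeta,\infty)-\sum_{\zeta'\ne\zeta}g(\zeta,\zeta')\Big)\ge e^{-o(s)}\Big(\frac r{|\operatorname{Im}\zeta|}\Big)^s.$$
Since $|\operatorname{Im}\zeta|\ge y_0$ and $|P_s|=O(s)$,
$$|f^{(s)}|_\infty\le s!\sum_{\zeta\in P_s}\frac{|a_\zeta|}{|\operatorname{Im}\zeta|^{s+1}}\le e^{o(s)}(2\tau)^ss!\,|f|_\infty.$$
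Because $\tau>1$, Lemma 2(ii) extends this bound to all $k\le s$.

It remains to replace $|f|_\infty$ by $|f|_2$. Within distance $s^{-2}$ of $[-1,1]$ we have $1-|\xi(z)|=O(1/s)$. The points $\xi(\zeta)$ stay in a fixed compact subset of the disc. So each of the $N_s$ factors of $B$ has modulus $1-O(1/s)$ in this neighbourhood, and $1/|B|=O(1)$ there.

Now (12) and Cauchy's estimate give $|f'|_\infty=O(s^2)|f|_\infty$. Thus $|f|\ge|f|_\infty/2$ on an interval of length at least a constant times $s^{-2}$. Hence $|f|_\infty=O(s)|f|_2$. ∎

## Appendix B. Proofs for Sections 3 and 4

For Theorems 1 and 2, a subsequence argument lets us assume that $\tau_{n,s}\to\tau_0\in[0,\infty]$. Table 1 then describes $D=D(n,s)$. For finite $s$, write $\omega=n^{1/(2s+1)}$. Stirling's formula gives
$$\frac{\sqrt n\,\ell^s}{2^ss!}\asymp\tau_{n,s}^{\,s+1/2}.\tag{13}$$
Moving a function affinely from $[-1,1]$ to $I$ preserves $|\cdot|_2$ and $|\cdot|_\infty$, and multiplies its $k$th derivative by $\ell^{-k}$.

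### B.1 Proof for Theorem 1

A smooth function with $\sum_{k\le s}|f^{(k)}|_\infty\le\overline C$ belongs to $\mathcal F_s$. When $s=\infty$ we use this only for polynomials.

By Lemma C.1, it suffices to find a linear family $f_\theta$ of dimension $N$, with $N/D$ arbitrarily close to $1$, and numbers $\mu,b$ such that
$$|f_\theta|_2^2\ge\mu|\theta|_2^2,\qquad n\mu b^2\to\infty,\qquad A:=\sup_{|\theta|_\infty\le b}\sum_{k\le s}|f_\theta^{(k)}|_\infty\to0.$$
Fix a small $\delta>0$.

**Case $\tau_0\le1$.** Use an orthonormal basis of the polynomials of degree less than $N=\lfloor(1-\delta)L_n\rfloor$, with $\mu=1$ and $b=n^{-1/2}\log n$. Since $N!=n^{(1-\delta)/2+o(1)}$, Lemma 2(iii) gives $A\le n^{-\delta/2+o(1)}$. Let $\delta\downarrow0$.

**Case $1<\tau_0<\infty$.** Fix $\tau\in(1,\tau_0)$. Use an orthonormal basis of the space $V_s$ of Lemma 4, with $\mu=1$ and $b=s/\sqrt n$. Lemma 4(ii) and (13) give $A\le e^{o(s)}(\tau/\tau_0)^s\to0$. Here $N\sim s\Psi(\tau)$. Let $\tau\uparrow\tau_0$.

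**Case $\tau_0=\infty$.** Use Lemma 3(ii) with odd integers $N=m\sim(1-2\delta)2\ell\omega/\pi$ and $m'\sim\delta m$. Take $\mu=1/(2m)$ and $b=s\omega^{-s}$, so that $n\mu b^2\asymp s^2$. Eventually $\pi(m+m')/(2\ell)\le(1-\delta)\omega$. Hence $A=O(s^2(1-\delta)^s)\to0$. Let $\delta\downarrow0$. ∎

### B.2 Proof for Theorem 2

**Step 1: the norms.** Taylor's formula and Cauchy–Schwarz give
$$|g|_\infty^2\le\Big(2+\sum_{j\ge0}\frac{(j+1)^2}{j!^2}\Big)\|g\|_k^2\le10\|g\|_k^2.$$
The same argument shows that $|f^{(k)}|_\infty\le2\overline C$ for $f\in\mathcal S_s$ and $k<s$. Hence, for both classes, $\|f\|_k^2\le5\overline C^2$ for every finite $k\le s$. For large $n$, clipping at $h$ can only reduce the error.

**Step 2: validation.** There are $O(\log^2n)$ candidates. Apply Lemma C.4 conditionally on the training sample, with equal weights and $\eta=1/h$. The risk of $\hat f$ is at most $1+o(1)$ times that of any fixed candidate, plus $O(h^5/n)$.

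This remainder is $o(D/n)$, because $D$ is at least a constant times $L_n$. That is clear from Table 1 when $\tau_0<\infty$. When $\tau_0=\infty$, eventually $\omega\ge s$. Then $\omega^{2\omega+1}\ge n$, which forces $\omega\ge L_n-1/2$.

**Step 3: a good candidate.** Fix a small $\delta>0$. By Lemma C.2, it suffices to find $k\le\min(s,\log n)$, a power of two $\alpha$, and $N\le(1+2\delta+o(1))D$ such that
$$\alpha\to\infty,\qquad\alpha=o(D),\qquad E:=n\ell^{2k}w_N(k)^2=o(\alpha D).$$
After passing to a further subsequence, one of three cases holds.

*Case $\tau_0\le1$ and $s\ge(1+\delta)L_n$.* Take $k=N=\lceil(1+\delta)L_n\rceil$ and $\alpha\asymp\sqrt{L_n}$. Lemma 2(i) gives $E\le n^{-\delta+o(1)}$.

*The remaining cases with $\tau_0<\infty$.* Here $s\le(1+\delta+o(1))L_n$. Take $k=s$ and $\alpha\asymp\sqrt{L_n}$. Apply Lemma 4 with a fixed $\tau>\max(1,\tau_0)$, and let $N=N_s$. By Lemma 1, $N$ satisfies the required bound if $\tau$ is close enough to $\max(1,\tau_0)$. Lemma 4(i) and (13) give $E\le e^{o(s)}(\tau_{n,s}/\tau)^{2s}\to0$.

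*Case $\tau_0=\infty$.* Here $s=o(\omega)$ and $s\le\log n$. Take $k=s$ and $\alpha\asymp\omega/\sqrt s$. Let $m=\lceil(1+\delta)\ell\omega/\pi\rceil$ and $N=s+2m+1$. Lemma 3(i) gives $E\le\omega^2(1+\delta)^{1-2s}=o(\omega^2/\sqrt s)$. ∎

### B.3 Proof for Theorem 3

Write $\Gamma_k=\binom{k+d-1}d$, so that $\Gamma_0=0$ and $k\le\Gamma_k\le(e(k+d)/d)^d$. Let $\rho_k$ be the second term inside the maximum in (2). Then $\rho_0=R_0^2$ and $0<\rho^*\le R_0^2$.

**The lower bound.** Define $M>0$ by $\rho^*=\sigma^2M^d/n$.

If $M<40$, apply Lemma C.1 to the constant functions, with $b=\sqrt{\rho^*}$. It gives $\mathcal R_n\ge\rho^*/(M^d+\pi^2/c)$, which suffices.

Otherwise let $m=\lfloor M/40\rfloor\ge M/80$. For $k\le12dm$ we have $\Gamma_k\le(13em)^d<M^d$. The definition of $\rho^*$ then forces $\rho_k\ge\rho^*$, that is,
$$R_k\ge\sqrt{\rho^*}\,M^k\qquad(0\le k\le12dm).\tag{14}$$

Write $p_\theta=\sum_j\theta_j\phi_j$ in Lemma 3(iii). The Gram matrix of the $\phi_j$ is at least $(4m)^{-1}$ times the identity, and $\sum_j|\phi_j^{(k)}(x)|\le2(12m)^k$. The $m^d$ tensor products of the $\phi_j$ therefore generate a family with
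$$|f_\theta|_2^2\ge(4m)^{-d}|\theta|_2^2,\qquad|\partial^\beta f_\theta|_\infty\le2^d(12m)^{|\beta|}|\theta|_\infty.$$
Moreover, $\partial^\beta f_\theta=0$ for $|\beta|>12dm$. By (14), $f_\theta\in\mathcal U^d(R)$ whenever $|\theta|_\infty\le b:=2^{-d}\sqrt{\rho^*}$.

With $\mu=(4m)^{-d}$ we have $n\mu b^2/\sigma^2=(M/(16m))^d\ge1$. Lemma C.1 gives
$$\mathcal R_n\ge\frac{\sigma^2m^d}{n(1+\pi^2/c)}\ge\frac{c\,\rho^*}{11\cdot80^d}.$$

**The upper bound.** Let $k$ attain the minimum in (2). If $k=0$, the risk of $\check f$ is at most $4R_0^2=4\rho^*$.

Suppose $k\ge1$. The space $V_{k,J}$ has dimension $J^d\Gamma_k$. By Taylor's formula on each cube, it approximates $f$ uniformly within $R_k(d/J)^k/k!$.

Apply Lemma C.3, noting that further clipping at $R_0$ only reduces the error. Then apply Lemma C.4 with $\eta=1/2$ and weights $k+J$. These weights satisfy $\sum_{k,J\ge1}e^{-k-J}<1$ and $k+J\le2J^d\Gamma_k$. For every $J\ge1$ we obtain
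$$\mathbb E|\check f-f|_{2,\mathbb P}^2\le2\Big(\frac{R_kd^k}{k!\,J^k}\Big)^2+64\Big(1+\frac{R_0^2}{\sigma^2}\Big)\frac{\sigma^2J^d\Gamma_k}n.\tag{15}$$

Let $J_0>0$ be the real number for which $(R_kd^k/(k!J_0^k))^2=\sigma^2J_0^d\Gamma_k/n$. The common value is
$$\rho_k\big[\Gamma_k^{\,k}(d^k/k!)^d\big]^{\frac2{2k+d}}\le\rho_k\big[e^2(1+d/k)\big]^{\frac{2kd}{2k+d}}\le e^{2d}\rho^*.$$
Take $J=\lceil J_0\rceil\le2\max(1,J_0)$. Since also $\sigma^2\Gamma_k/n\le\rho^*$, we have $\sigma^2J^d\Gamma_k/n\le(2e^2)^d\rho^*$. Substituting in (15) and using $2e^2<15$ completes the proof. ∎

## Appendix C. Supporting lemmas for Appendix B

Assumption 1 holds throughout. The first lemma is a form of the van Trees inequality (see Gill and Levit, 1995).

**Lemma C.1.** *Suppose Assumption 2 holds. Let $f_\theta$ be bounded functions, linear in $\theta\in\mathbb R^N$, with $|f_\theta|_2^2\ge\mu|\theta|_2^2$ for some $\mu>0$. If $f_\theta\in\mathcal F$ whenever $|\theta|_\infty\le b$, then*
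$$\mathcal R_n(\mathcal F)\ge\frac{\sigma^2N}n\Big(1+\frac{\pi^2\sigma^2}{c\,n\mu b^2}\Big)^{-1}.$$

**Proof.** The Gram matrix $G$ of the family in $L^2(\mathbb P)$ satisfies $G\succeq c\mu\,\mathrm{Id}$. By projection, it suffices to consider estimators of the form $f_{\hat\theta}$.

Give $\theta$ the prior density $\prod_jb^{-1}\cos^2(\pi\theta_j/(2b))$ on $[-b,b]^N$. Let $S$ be the $\theta$-gradient of the logarithm of the joint density. Then $\mathbb ESS^\top=nG/\sigma^2+(\pi/b)^2\mathrm{Id}$. Integration by parts gives $\mathbb E(\hat\theta-\theta)^\top S=N$. By Cauchy–Schwarz,
$$N^2\le\mathbb E\big[(\hat\theta-\theta)^\top G(\hat\theta-\theta)\big]\;\mathbb E\big[S^\top G^{-1}S\big].$$
The last factor is at most $N\big(n/\sigma^2+\pi^2/(c\mu b^2)\big)$. ∎

The next lemma and its proof are adapted from Mourtada and Rosasco (2022).

**Lemma C.2.** *Let $H$ be a separable reproducing kernel Hilbert space in which $|g|_\infty^2\le10\|g\|^2$. Suppose $|g|_\infty\le w\|g\|$ on a closed subspace $H_0$ of codimension at most $N$. If $f\in H$, then the minimizer $\hat g$ of $\sum_{i\le m}(Y_i-g(X_i))^2+\alpha\|g\|^2$ satisfies*
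$$\mathbb E|\hat g-f|_{2,\mathbb P}^2\le\Big(1+\frac{10}\alpha\Big)^2\Big(\frac{\alpha\|f\|^2+\sigma^2N}{m+1}+\frac{\sigma^2w^2}\alpha\Big).$$

**Proof.** Let $X_{m+1}$ be a fresh design point, and let $\kappa_i\in H$ represent evaluation at $X_i$. Put
$$A=\alpha+\sum_{i\le m}\kappa_i\otimes\kappa_i,\qquad S=\sum_{i\le m+1}\kappa_i\otimes\kappa_i.$$
Since $\hat g-f=A^{-1}(\sum_{i\le m}\varepsilon_i\kappa_i-\alpha f)$, the risk is at most
$$\mathbb E\big[\alpha^2\langle f,A^{-1}\kappa_{m+1}\rangle^2+\sigma^2\langle\kappa_{m+1},A^{-1}\kappa_{m+1}\rangle\big].$$
By the Sherman–Morrison formula, $A^{-1}\kappa_{m+1}=a(S+\alpha)^{-1}\kappa_{m+1}$ with $1\le a\le1+10/\alpha$. Exchangeability then bounds the risk by
$$\frac{(1+10/\alpha)^2}{m+1}\,\mathbb E\big[\alpha^2\langle f,S(S+\alpha)^{-2}f\rangle+\sigma^2\operatorname{tr}S(S+\alpha)^{-1}\big].$$
The first term in brackets is at most $\alpha\|f\|^2$. The trace over $H_0^\perp$ is at most $N$. The projection of each $\kappa_i$ onto $H_0$ has norm at most $w$, so the trace over $H_0$ is at most $(m+1)w^2/\alpha$. ∎

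**Lemma C.3** (Mourtada, Vaškevičius and Zhivotovskiy, 2021, Theorem 1). *Suppose $\mathbb E[Y^2\mid X]\le M^2$, and let $V$ be the span of $N$ given functions. The minimum-norm least squares fit from $V$ on $m$ observations, clipped to $[-M,M]$, has MISE at most*
$$\inf_{g\in V}|g-f|_{2,\mathbb P}^2+\frac{8M^2N}{m+1}.$$

The last lemma uses the complexity regularization argument of Barron (1991).

**Lemma C.4.** *Let $f$ and countably many fixed functions $g_j$ be bounded in absolute value by $h$. Let $\sum_je^{-p_j}\le1$, $0<\eta<1$ and $b=2(h^2+\sigma^2)/\eta$. If $\hat\jmath$ minimizes $\sum_{i\le m}(Y_i-g_j(X_i))^2+bp_j$, then*
$$(1-\eta)\,\mathbb E|g_{\hat\jmath}-f|_{2,\mathbb P}^2\le\inf_j\Big\{|g_j-f|_{2,\mathbb P}^2+\frac{bp_j}m\Big\}.$$

**Proof.** Put $\Delta_j=g_j-f$ and $S_j=\sum_{i\le m}[\Delta_j(X_i)^2-2\varepsilon_i\Delta_j(X_i)]$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $|\Delta_j|\le2h$, we get
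$$\mathbb E\big[e^{-(\Delta_j^2-2\varepsilon\Delta_j)/b}\mid X\big]=e^{-(1-2\sigma^2/b)\Delta_j^2/b}\le1-(1-\eta)\Delta_j^2/b.$$
Therefore
$$\mathbb E\sum_j\exp\Big\{\frac{(1-\eta)m|\Delta_j|_{2,\mathbb P}^2-S_j}b-p_j\Big\}\le1.$$
Keep only the term $j=\hat\jmath$ and apply Jensen's inequality. For every $j$,
$$(1-\eta)m\,\mathbb E|\Delta_{\hat\jmath}|_{2,\mathbb P}^2\le\mathbb E[S_{\hat\jmath}+bp_{\hat\jmath}]\le m|\Delta_j|_{2,\mathbb P}^2+bp_j.\qquad∎$$

## References

Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.

Böttcher, A. and H. Widom (2006). From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger–Sobolev inequalities. In *The Extended Field of Operator Theory*, 73–87. Birkhäuser.

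DLMF. *NIST Digital Library of Mathematical Functions*. dlmf.nist.gov.

Dyn'kin, E. M. (1993). The pseudoanalytic extension. *J. Anal. Math.* 60, 45–70.

Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.* 24, 1126–1144.

Fisher, S. D. and C. A. Micchelli (1980). The n-width of sets of analytic functions. *Duke Math. J.* 47, 789–801.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Ibragimov, I. (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics*. IMS Lecture Notes 36.

Katzav, E. and M. Adda-Bedia (2008). The spectrum of large powers of the Laplacian in bounded domains. arXiv:0711.2518.

Kolmogorov, A. N. and V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.

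Mourtada, J. and L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Mourtada, J., T. Vaškevičius and N. Zhivotovskiy (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in L₂. *Ann. Statist.* 13, 984–997.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Saff, E. B. and V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Zhu, Y. (2021). Phase transitions in nonparametric regressions. arXiv:2112.03626, version of October 2023.
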